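# The Trade-off Between Sample Size and Conditional Mutual Information in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much conditional mutual information (CMI) an accurate batch reinforcement learning algorithm must have. We use the model of Liu (2024), in which the $H$ steps are sampled independently and share one vector of selector bits. For value classes of pseudo-dimension $d$, the minimax CMI needed for excess Bellman loss $\epsilon$ with $n$ samples per step is
$$\Theta\Big(d+dH\,\frac{\log(1/\epsilon)}{\log n}\Big).$$
This holds when $1/\epsilon$ exceeds a fixed polynomial in $d$, $H$ and the number of actions, and $n$ exceeds a fixed polynomial in $1/\epsilon$. It covers all Rényi orders from $1$ to $\frac18\log n$. As $n\to\infty$ and then $\epsilon\to0$, the minimax value tends to exactly $2d$ bits for every $H\ge2$, and to exactly $d$ bits under Bellman completeness with double sampling. With trajectory data and small $\epsilon$, $dH-1$ bits can be necessary at every sample size. Our algorithms are not computationally efficient.

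**Keywords:** reinforcement learning; conditional mutual information; pseudo-dimension; lower bounds

## 1. Introduction

An algorithm whose output says little about its training data generalizes well. Mutual information [2,3] and conditional mutual information (CMI) [4] make this principle quantitative. The reach of the resulting bounds depends on how little information an accurate algorithm can reveal.

Liu [1] applied these tools to batch reinforcement learning (batch RL) and bounded the CMI by the logarithm of a covering number. For horizon $H$, accuracy $\epsilon$ and pseudo-dimension $d$, the estimate used there is $dH\log(1/\epsilon)$. It pays for each of the $dH$ parameters and does not improve with more data.

We show that the correct quantity takes this logarithm in base $n$ and adds $d$:
$$d+dH\log_n(1/\epsilon).$$
Corollary 1 proves this up to universal constants, when $\epsilon$ is polynomially small in the problem parameters and $n$ is at least polynomial in $1/\epsilon$. In this regime the cost of the horizon can be removed entirely, but exactly when $\log n=\Omega(H\log(1/\epsilon))$.

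The effect comes from two features of the model in [1]: the steps are sampled independently, and one selector bit governs a transition at every step. A learner may have to expose about $d$ transitions at each step. With enough data it can arrange that the exposed transitions of about $\log n/\log(1/\epsilon)$ different steps have the same indices, so that they are paid for only once. We carry this out for arbitrary classes of finite pseudo-dimension and prove that no learner saves more in the worst case. To our knowledge, earlier CMI bounds do not exhibit this trade-off. Appendix A discusses them.

## 2. Preliminaries

Logarithms are in base 2, and $h_2$ is the binary entropy function.

### 2.1. Batch Reinforcement Learning with Function Approximation

We consider episodic MDPs with a countable state space $\mathcal S$, $A\ge2$ actions, horizon $H\ge2$, kernels $\mathcal P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,H]$-valued functions of $(s,a)$. Put $f_{H+1}=0$ and $V_{f_h}(s)=\max_af_h(s,a)$. The Bellman operator is $\mathcal T_hf_{h+1}=r_h+\mathcal P_hV_{f_{h+1}}$. The class is *complete* for an MDP if $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$ and all $h$.

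A step-$h$ transition $z=(s,a,r,s',\tilde s')\sim\mathcal D_h$ has $(s,a)\sim\mu_h$, $r=r_h(s,a)$, and independent $s',\tilde s'\sim\mathcal P_h(\cdot|s,a)$. Its loss is
$$\ell_h(f,z)=\big(f_h(s,a)-r-V_{f_{h+1}}(s')\big)^2-\frac\chi2\big(V_{f_{h+1}}(s')-V_{f_{h+1}}(\tilde s')\big)^2 .$$
The case $\chi=0$ is the mean squared empirical Bellman error, for which $\tilde s'$ is not observed. The case $\chi=1$ is the double sampling loss. Results apply to both unless stated otherwise. The loss lies in $[-H^2,4H^2]$ and is $10H$-Lipschitz in $f$ for the supremum norm.

A *record* consists of one transition per step and has law $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_H$. The dataset consists of $n$ independent records. Let $L(f,\mathcal D)=\frac1H\sum_h\mathbb E\,\ell_h(f,z_h)$. If $\chi=1$ or the transitions are deterministic, this equals the Bellman error
$$\mathcal E(f)=\frac1H\sum_{h=1}^H\|f_h-\mathcal T_hf_{h+1}\|^2_{\mu_h}.$$
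Every $\mathcal D$ has countable support, so all functions of the data are measurable.

**Definition 1** (Accuracy). An algorithm with output $W\in\mathcal F$ is *$\epsilon$-accurate* on a family of distributions if $\mathbb E\,L(W,\mathcal D)\le\inf_{f\in\mathcal F}L(f,\mathcal D)+\epsilon$ for every $\mathcal D$ in the family.

### 2.2. Conditional Mutual Information

**Definition 2** ([1,4]). Let the supersample $Z$ consist of $n$ pairs of independent records. An independent uniform $U\in\{0,1\}^n$ selects one record from each pair, and $W=\mathcal A(Z_U)$. For $\alpha\ge1$,
$$I_\alpha(\mathcal A,\mathcal D)=\inf_{Q_{W|Z}}D_\alpha\big(P_{Z,U,W}\,\|\,P_ZP_UQ_{W|Z}\big),$$
where $D_\alpha$ is the Rényi divergence.

Thus $I_1=I(W;U|Z)$, and $I_\alpha$ is nondecreasing in $\alpha$ [6]. Orders above one are used for high-probability bounds [1,19].

The pseudo-dimension $\mathrm{Pdim}(\mathcal F_h)$ is the VC dimension of the sets $\{(s,a,\xi):f_h(s,a)\ge\xi\}$, $f_h\in\mathcal F_h$.

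**Definition 3** (Minimax information). Fix $d\ge1$, $H$ and $A$, and let
$$I^\star_\alpha(n,\epsilon)=\sup_{\mathcal S,\mathcal F}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ I_\alpha(\mathcal A,\mathcal D).$$
Here $\mathrm{Pdim}(\mathcal F_h)\le d$ for all $h$, and $\mathcal A$ uses $n$ records and is $\epsilon$-accurate on all $\mathcal D$. Define $I^{\rm com}_\alpha(n,\epsilon)$ in the same way, with $\mathcal D$ restricted throughout to MDPs for which $\mathcal F$ is complete.

## 3. Upper and Lower Bounds on Conditional Mutual Information

This section gives two tools that do not involve the Bellman structure.

### 3.1. An Upper Bound via Subsampling

The first tool converts the description length of an output into a CMI bound that is smaller by a logarithmic factor.

**Theorem 1.** *Let $\mathcal C$ be an algorithm on $n_1$ records with finitely many possible outputs on each input. Let $\mathcal A$ form $n_1$ disjoint bins of $\nu=\lfloor n/n_1\rfloor$ records, draw one record uniformly from each bin, and run $\mathcal C$. Suppose that $\alpha\ge2$ is an integer and*
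$$\sigma:=\log\frac{2\nu}{\alpha n_1}\ge2(\alpha-1).\tag{1}$$
*Then, for every probability mass function $\pi_Z$ that may depend on $Z$ and $\mathcal D$,*
$$I_\alpha(\mathcal A,\mathcal D)\le\frac1\sigma\log\Big(e\,\mathbb E\frac1{\pi_Z(W)}\Big).$$

**Proof.** Fix $Z$, and let $Q_Z$ be the conditional law of $W$. Let $T\in[2\nu]^{n_1}$ list the positions in $Z$ of the records passed to $\mathcal C$. It is uniform, and given $U$ it has density $2^{n_1}\mathbf 1[U\text{ selects }T]$ with respect to the uniform law. Hence
$$\rho(w,U):=\frac{P(w|Z,U)}{Q_Z(w)}=\mathbb E_{T\sim P(\cdot|Z,w)}\big[2^{n_1}\mathbf 1[U\text{ selects }T]\big].$$

Draw $T^1,\dots,T^\alpha$ independently from this posterior. Let $X_j$ count the bins in which $T^j$ repeats a position of an earlier draw. The draws use $\alpha n_1-\sum_{j\ge2}X_j$ distinct positions. A uniform $U$ selects any $t$ distinct positions with probability at most $2^{-t}$, so
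$$\mathbb E_U\,\rho(w,U)^\alpha\le\mathbb E\,2^{X_2+\dots+X_\alpha}.$$

The posterior has density at most $1/Q_Z(w)$ with respect to the uniform law. Conditionally on the earlier draws,
$$(\mathbb E\,2^{X_j})^\sigma\le\mathbb E\,2^{\sigma X_j}\le\frac{(1+\alpha2^\sigma/(2\nu))^{n_1}}{Q_Z(w)}\le\frac e{Q_Z(w)}.$$
Put $\beta=(\alpha-1)/\sigma\le1/2$. Averaging over $w$ and $Z$ and applying Jensen's inequality gives
$$2^{(\alpha-1)I_\alpha}\le e^\beta\,\mathbb E\,Q_Z(W)^{-\beta}\le e^\beta\Big(\mathbb E\sum_w\sqrt{Q_Z(w)}\Big)^{2\beta}.$$
Finally, Cauchy–Schwarz gives $(\sum_w\sqrt{Q_Z(w)})^2\le\sum_wQ_Z(w)/\pi_Z(w)$. The right side of the last display is therefore at most $(e\,\mathbb E[1/\pi_Z(W)])^\beta$. □

### 3.2. A Lower Bound via Parallel Thresholds

**Definition 4** (Threshold task $\mathsf T(q,K)$). An instance consists of positive integers $J,N$ and a set $\Omega\subset\mathbb N$ of size $2qKJN$. Cut $\Omega$, in increasing order, into $qK$ equal *blocks*, and cut each block into $2J$ *cells* of $N$ numbers. Tag $v\in\Omega$ with its block $b$ and a label $y$, which is 0 in the first $J$ cells of the block and 1 in the others.

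Blocks $(p-1)K+1,\dots,pK$ belong to coordinate $p\in[q]$. An example consists of $q$ independent tagged numbers, the $p$-th uniform on the blocks of coordinate $p$. The learner does not know the instance. It outputs $w:[qK]\times\mathbb N\to[0,1]$, and $\mathrm{err}(w)$ is the average of $(w(b,v)-y)^2$ over $v\in\Omega$.

Write $w^{(p)}$ and $Z^{(p)}$ for the parts of the output and the supersample that belong to coordinate $p$. The use of Ramsey's theorem below follows an idea of [7,8].

**Theorem 2.** *Let $1/\theta\ge6$ be an integer, and let $\lambda\in[q]$ satisfy $2n\,\mathbb P(\mathrm{Bin}(q,\theta)>\lambda)\le\theta$. Suppose a learner with $n$ examples has $\mathbb E\,\mathrm{err}(w)\le\theta^2/(64qK)$ on every instance. Then on some instance*
$$I(w;U|Z)\ge(1-3\theta)\frac{qK}\lambda-h_2(3\theta),\tag{2}$$
$$I(w^{(p)};U|Z^{(p)})\ge(1-3\theta)K-h_2(3\theta)\quad\text{for all }p.\tag{3}$$

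**Proof.** Set $J=6qn^2/\theta$ and $N=384J^3qK/\theta$. Extend the learner arbitrarily to all tagged inputs.

*Choosing the instance.* We color each set of $nq+2$ natural numbers. Consider every assignment of its elements, by rank, to the $nq$ input positions and two test points $u,v$, every tagging of the inputs, and every $b$. The color lists $\lfloor N\,\mathbb E[w(b,u)w(b,v)]\rfloor$ for all these possibilities, where the expectation is over the learner's randomness. There are finitely many colors, so Ramsey's theorem gives a homogeneous set $\Omega$ of the required size.

Let $\bar w(c)$ be the mean of $w(b,\cdot)$ on a cell $c$ of block $b$. Fix an input with distinct numbers from $\Omega$, and two cells $c,c'$ of one block with no input number in or between them. By homogeneity, the values $\mathbb E[w(b,u)w(b,v)]$ for distinct $u,v\in c\cup c'$ are within $1/N$ of a common value. That value cancels when the square below is expanded. Bounding the diagonal and off-diagonal terms separately,
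$$\mathbb E(\bar w(c)-\bar w(c'))^2\le\frac{2N+4N^2/N}{N^2}=\frac6N.\tag{4}$$

*An event that exposes selector bits.* The *window* of a block is its middle $2\theta J$ cells. A cell is *free* if it contains no number of $Z$. A *jump* is a pair of successive free cells of a window whose means differ by at least $1/(4J)$. Let $E_p$ be the event that:

1. the numbers of $Z^{(p)}$ lie in distinct, nonadjacent cells;
2. every window of coordinate $p$ contains a jump;
3. every such jump encloses a number of $Z_U$.

Let $E$ be the event that all $E_p$ hold and that no example of $Z$ has more than $\lambda$ numbers in windows. This last condition fails with probability at most $\theta$. Condition 1 fails for some $p$ with probability at most $3qn^2/J=\theta/2$.

Since $\theta J\ge4n$, each half of a window has at least $\theta J/2$ free cells. If all of them had $|\bar w-y|>1/4$, then $\mathrm{err}(w)>\theta/(64qK)$, which has probability at most $\theta$. Otherwise each window contains free cells with means at most $1/4$ and at least $3/4$, and therefore a jump.

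By (4) and Markov's inequality, the probability that condition 1 holds everywhere but condition 3 fails somewhere is at most $2JqK\cdot16J^2\cdot6/N=\theta/2$. Hence $\mathbb P(E)\ge1-3\theta$.

*The decoupled law.* Now make $U$ independent of $(Z,w)$. Under condition 1 a jump encloses at most one number of $Z$. Thus $E$ requires $U$ to select $qK$ distinct numbers in windows, determined by $(Z,w)$. They belong to at least $qK/\lambda$ examples, so $E$ has probability at most $2^{-qK/\lambda}$. Data processing for relative entropy gives
$$I(w;U|Z)\ge\mathbb P(E)\,qK/\lambda-h_2(\mathbb P(E)),$$
which proves (2). The event $E_p$ depends only on $(Z^{(p)},U,w^{(p)})$ and has decoupled probability at most $2^{-K}$. This proves (3) in the same way. □

## 4. Information Bounds for Batch RL

We now turn a base learner into one with little information. Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/(140H^2)$. Call $f\in\mathcal F$ *good* if its excess loss is at most $\epsilon/4$.

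**Definition 5** (Base learner). An *$(m,\Lambda,k)$-base learner* for a family of distributions is a deterministic map $B$ from inputs $(x_{h,i})_{h\in[H],i\in[m]}$ to $\mathcal F$ with these properties.

- **(B1)** It is invariant under permuting the $m$ transitions of any one step.
- **(B2)** For each $\mathcal D$ in the family, its output on $m$ records is good with probability at least $1-\delta$.
- **(B3)** If all steps except one are fixed, and the transitions of that step range over a set of size $N$, then $B$ takes at most $(\Lambda N)^k$ values.
- **(B4)** For each $\mathcal D$ in the family, with probability at least $1-\delta$ the empirical loss on $m$ records is within $\epsilon/10$ of $L(f,\mathcal D)$ for all $f\in\mathcal F$.

Fix such a learner. Choose positive integers $\kappa\le m$ and $M\ge2$ such that
$$HN_0(m/M)^{\kappa+1}\le\delta,\qquad\text{where }N_0=(\Lambda mM)^k,\tag{5}$$
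and put $\varphi_0=\frac12(\delta/(HN_0))^H$.

### 4.1. Reproducing the Output from Few Transitions

An *array* $Y$ has independent entries $Y_{h,i,t}\sim\mathcal D_h$ for $h\in[H]$, $i\in[m]$ and $t\in[M]$. The $M$ entries with a given $(h,i)$ form a *column*. An index $T\in[M]^{H\times m}$ picks one entry from each column and so gives an input $Y_T$. Write $\mathbf 1$ for the all-ones index.

For $\mathcal K\subseteq[H]\times[m]$, consider the indices $T$ that agree with $\mathbf 1$ exactly on $\mathcal K$. Let $\varphi_{\mathcal K}(Y)$ be the fraction of them with $B(Y_T)=B(Y_{\mathbf 1})$. Call $\mathcal K$ *thin* if it has at most $\kappa$ elements at each step.

**Lemma 1.** *With probability at least $1-4\delta$, some thin $\mathcal K$ has $\varphi_{\mathcal K}(Y)\ge\varphi_0$.*

**Proof.** Fix $Y$ and start a walk at a uniform index $T$. For $h=1,\dots,H$ in turn, replace row $h$ of the current index by a uniform choice among the rows that leave the output of $B$ unchanged. Let $\omega_h$ be the fraction of $[M]^m$ available at this move.

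Each move preserves the uniform law. With the other rows fixed, the mean of $1/\omega_h$ is the number of distinct outputs. Hence $\mathbb E[1/\omega_h]\le N_0$ by (B3).

At most a fraction $(m/M)^{\kappa+1}$ of all rows agree with the old row in more than $\kappa$ places. The new row therefore does so with probability at most $N_0(m/M)^{\kappa+1}\le\delta/H$. Also, $1/\omega_h>HN_0/\delta$ with probability at most $\delta/H$. Call the walk *regular* if neither event occurs at any move. By Markov's inequality, for at least a fraction $1-4\delta$ of starting points $T$, it is regular with conditional probability at least $1/2$.

A walk is determined by its endpoints, and each regular walk has conditional probability at most $(HN_0/\delta)^HM^{-mH}$. For such a $T$, at least a fraction $\varphi_0$ of all indices thus give the same output as $T$ and agree with $T$ on a thin set. Partition the indices by their exact agreement set. In some thin part, at least a fraction $\varphi_0$ give the same output.

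The entries of each column are exchangeable. Over random $Y$, this conclusion therefore has the same probability for every $T$, including $T=\mathbf 1$. □

Say that $Y$ *passes* if $\varphi_{\mathcal K}(Y)\ge\varphi_0$ for some $\mathcal K\subseteq[H]\times[\kappa]$. Passing can be tested without knowing $\mathcal D$. Say that $Y$ *succeeds* if it passes and $B(Y_{\mathbf 1})$ is good.

### 4.2. Aligning the Steps

Fix $g\in[H]$ and split the steps into $G=\lceil H/g\rceil$ groups of size at most $g$. A *unit* is a pair $(j,i)\in[G]\times[m]$. Give each unit
$$R=\lceil2Gm^{g+1}/\delta^2\rceil$$
independent *bundles*, each consisting of $M$ records.

A *choice* $\xi\in[R]^{G\times m}$ picks one bundle per unit and defines an array $Y^\xi$. If step $h$ is in group $j$, column $(h,i)$ holds the step-$h$ transitions of the bundle chosen for unit $(j,i)$. Because the steps of a record are independent, each $Y^\xi$ has the law of $Y$.

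**Lemma 2.** *With probability at least $1-12\delta$, at least a fraction $m^{-\kappa H}/2$ of the arrays $Y^\xi$ succeed.*

**Proof.** For each way of choosing $\kappa$ columns at every step, fix a permutation within steps that moves them to the first $\kappa$ positions. This gives at most $m^{\kappa H}$ permutations. Obtain $Y'$ from $Y$ by applying the first one that produces success, or the first one in the list if none does. By Lemma 1, (B1) and (B2), $Y'$ succeeds with probability at least $1-5\delta$.

Let $p$ be the density of the law of $Y'$ with respect to that of $Y$. Each fixed permutation preserves the law of $Y$, so $p\le m^{\kappa H}$. Any $t$ prescribed columns of $Y'$ are distinct columns of $Y$ from the corresponding steps, which can be chosen in at most $m^t$ ways. Their marginal density is therefore at most $m^t$.

Suppose two choices agree on exactly $u$ units. Their arrays share at most $gu$ columns and are otherwise independent. If $p_0$ is the marginal of $p$ on the shared columns, then
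$$\mathbb E[p(Y^\xi)p(Y^{\xi'})]=\mathbb E\,p_0^2\le m^{gu}.$$
The average of $p(Y^\xi)$ over all choices thus has mean 1 and variance at most
$$(1+m^g/R)^{Gm}-1\le e^{\delta^2/2}-1\le\delta^2.$$

It follows that the average of $p(Y^\xi)\mathbf 1[Y^\xi\text{ succeeds}]$ is within $6\delta$ of 1 in $L^1$. It is at least $1/2$ with probability at least $1-12\delta$. The bound $p\le m^{\kappa H}$ completes the proof. □

**Theorem 3.** *Put $n_1=GmRM+m$, $N_1=\lceil2m^{\kappa H}/\delta\rceil$ and $\Delta=\log(4e\,4^{\kappa H}N_1/\varphi_0)$. If the integer $\alpha\ge2$ satisfies (1), there is an algorithm $\mathcal A$ on $n$ records that is $\epsilon$-accurate on the family and satisfies, for every $\mathcal D$ in it,*
$$I_\alpha(\mathcal A,\mathcal D)\le\frac{\kappa G\log(2n)+\Delta}\sigma.$$

**Proof.** Define an algorithm $\mathcal C$ on $n_1$ records as follows.

1. Form the bundles, keeping $m$ records for validation.
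2. Draw $N_1$ independent uniform choices $\xi$.
3. Among the drawn arrays that pass, return the function $B(Y^\xi_{\mathbf 1})$ with the least validation loss. If none passes, return a fixed $f^\circ\in\mathcal F$.

Let $\mathcal A$ be the subsampled version of $\mathcal C$ from Theorem 1. The records passed to $\mathcal C$ are independent with law $\mathcal D$.

*Accuracy.* By Lemma 2, some drawn array succeeds except with probability $12\delta+e^{-1/\delta}\le13\delta$. By (B4), the excess loss is then at most $\epsilon/4+\epsilon/5$, except with further probability $\delta$. The expected excess loss is at most $\epsilon/2+5H^2\cdot14\delta=\epsilon$.

*Information.* Let $\pi_Z$ be the law of the following experiment. With probability $1/2$, return $f^\circ$. Otherwise draw a uniform record of $Z$ for each unit in $[G]\times[\kappa]$, and a uniform subset $\mathcal K\subseteq[H]\times[\kappa]$. Fill each input position $(h,i)\in\mathcal K$ with the step-$h$ transition of the record drawn for its unit. Fill the other positions with fresh draws from the corresponding $\mathcal D_h$, and apply $B$.

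Let $\psi_{\mathcal K}(Y)$ be the probability that $B$ returns $B(Y_{\mathbf 1})$ after the entries of $Y_{\mathbf 1}$ outside $\mathcal K$ are redrawn. It is almost surely positive and equals $\mathbb E[\varphi_{\mathcal K}(Y)\mid Y_{\mathbf 1}]$. Thus $\mathbb E[\varphi_{\mathcal K}(Y)/\psi_{\mathcal K}(Y)]=1$.

If $W$ comes from an array $Y^\xi$ that passes with the set $\mathcal K$, then
$$\frac1{\pi_Z(W)}\le\frac{2(2n)^{\kappa G}2^{\kappa H}}{\psi_{\mathcal K}(Y^\xi)}\le\frac{2(2n)^{\kappa G}2^{\kappa H}}{\varphi_0}\cdot\frac{\varphi_{\mathcal K}(Y^\xi)}{\psi_{\mathcal K}(Y^\xi)}.$$
Sum over the $N_1$ drawn arrays and the $2^{\kappa H}$ sets $\mathcal K$, and take expectations:
$$\mathbb E\frac1{\pi_Z(W)}\le2+\frac{2N_14^{\kappa H}(2n)^{\kappa G}}{\varphi_0}.$$
Theorem 1 gives the claim. □

## 5. Value Functions of Finite Pseudo-Dimension

### 5.1. Upper Bounds

Put $\Gamma=dHA/\epsilon$. All implied constants are universal. The tie-breaking device in the next lemma is from [4].

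**Lemma 3.** *Suppose $\mathrm{Pdim}(\mathcal F_h)\le d$ for all $h$. There is a base learner for all $\mathcal D$ with $k=2d$, $m\ge4d$ and $m,\Lambda\le\Gamma^{O(1)}$. If $\chi=1$, there is one with $k=d$ for the MDPs for which $\mathcal F$ is complete.*

**Proof.** Let $\tilde f$ be $f$ rounded down to multiples of $\gamma=\epsilon/(400H)$. Rounding changes each loss by at most $\epsilon/40$. By Sauer's lemma, the functions $\tilde f_h$ have at most $(N'H/\gamma+1)^d$ restrictions to $N'$ state–action pairs.

A set of $N$ transitions involves at most $N$ pairs at step $h$ and $2AN$ pairs at step $h+1$. With $\Lambda=3AH/\gamma$, each of $\tilde f_h$ and $\tilde f_{h+1}$ therefore has at most $(\Lambda N)^d$ patterns on this set.

By symmetrization and Massart's lemma [11], the expected uniform deviation of the rounded step-$h$ loss on $m$ samples is at most
$$8H^2\sqrt{2\ln(2(\Lambda m)^{2d})/m}.$$
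Choose $4d\le m\le\Gamma^{O(1)}$ to make this at most $\epsilon\delta/(20H)$. With probability at least $1-\delta$, all $H$ deviations are then at most $\epsilon/20$. This gives (B4).

Well-order $\mathcal F$, and let $B$ return the first $f$ that minimizes the empirical loss of $\tilde f$. A minimizer exists because that loss takes finitely many values. Properties (B1) and (B2) follow.

For (B3), take two inputs that differ only at step $h$. Suppose their outputs have the same pattern $(\tilde f_h,\tilde f_{h+1})$ on the $N$ transitions. Their rounded step-$h$ losses then agree on both inputs, so minimality forces their total rounded losses at the other steps to agree. Both outputs are thus minimizers for both inputs, and the tie-breaking makes them equal. There are at most $(\Lambda N)^{2d}$ outputs.

For the complete case, use fitted Q-iteration. For $h=H,\dots,1$, let $f_h$ be the first minimizer, in a well-order of $\mathcal F_h$, of
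$$\sum_{i=1}^m\big(\tilde f_h(s_i,a_i)-r_i-V_{f_{h+1}}(s_i')\big)^2.$$
The function $f_{h+1}$ is independent of the step-$h$ data, so the same deviation bound applies conditionally on it. With probability at least $1-\delta$, every regression has excess risk at most $\epsilon/4$. By completeness this excess risk equals $\|f_h-\mathcal T_hf_{h+1}\|^2_{\mu_h}$, which gives (B2). Property (B1) is clear.

When only the step-$h$ data vary, $f_{h+1},\dots,f_H$ are fixed. The pattern of $\tilde f_h$ determines $f_h$, which determines $f_{h-1},\dots,f_1$. This gives (B3) with $k=d$. □

**Theorem 4.** *There is a universal constant $C$ such that the following hold for $\epsilon\in(0,1)$.*

*(i) If $n\ge\Gamma^C$ and $1\le\alpha\le\frac18\log n$, then*
$$I^\star_\alpha(n,\epsilon)\le C\Big(d+dH\frac{\log\Gamma}{\log n}\Big).$$

*(ii) For each fixed $\alpha\in[1,\infty)$, $\limsup_{n\to\infty}I^\star_\alpha(n,\epsilon)\le2d$. If $\chi=1$, then also $\limsup_{n\to\infty}I^{\rm com}_\alpha(n,\epsilon)\le d$.*

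**Proof.** (i) Take $k=2d$, $\kappa=2k$ and $M=\lceil H\Lambda m^3/\delta\rceil$. Condition (5) holds because its left side is $H(m/M)(\Lambda m^3/M)^k$. Since $M\le\Gamma^{O(1)}$, we have $\Delta=O(dH\log\Gamma)$. Choose
$$g=\min\Big\{H,\Big\lfloor\frac{\log n}{8\log m}\Big\rfloor\Big\}.$$
For large $C$ we have $g\ge1$, $G\le2+16H\log m/\log n$, and $n_1\le\Gamma^{O(1)}n^{1/8}\le n^{1/4}$.

At the integer order $\alpha'=\lceil\frac18\log n\rceil\ge2$,
$$\sigma\ge\log\frac n{\alpha'n_1^2}\ge\frac14\log n\ge2(\alpha'-1).$$
Theorem 3 and monotonicity in the order give the bound.

(ii) Take $\kappa=k$, $g=H$ and $M=\lceil H(\Lambda m)^km^{k+1}/\delta\rceil$, which satisfy (5). Now $G=1$, while $n_1$ and $\Delta$ do not depend on $n$ or $\mathcal F$. At any fixed integer order, $\sigma=\log n-O(1)$ as $n\to\infty$. The bound in Theorem 3 tends to $k$, and Lemma 3 supplies $k=2d$ or $k=d$. □

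### 5.2. Lower Bounds

In part (iv) below, and only there, a record is a trajectory of a behavior policy, so its steps are dependent.

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $\epsilon\le(2dH)^{-C}$ and $\theta=1/\lceil\epsilon^{-1/4}\rceil$.*

*(i) For $n\ge1/\epsilon$,*
$$I^{\rm com}_1(n,\epsilon)\ge\frac1{40}\Big(d+dH\frac{\log(1/\epsilon)}{\log n}\Big).$$

*(ii) For every $n$,*
$$I^{\rm com}_1(n,\epsilon)\ge(1-3\theta)d-h_2(3\theta),\qquad I^\star_1(n,\epsilon)\ge(1-3\theta)2d-h_2(3\theta).$$

*Moreover, there is a class with $\mathrm{Pdim}(\mathcal F_h)=d$, complete for a family of MDPs with deterministic transitions, such that the following hold for every $n$.*

*(iii) Every algorithm that is $\epsilon$-accurate on this family has $\sum_hI(f_h;U|Z_h)\ge dH-1$ for some $\mathcal D$ in it, where $Z_h$ is the step-$h$ part of $Z$.*

*(iv) Every algorithm that is $\epsilon$-accurate on trajectory data from this family, for all initial distributions, has $I(f;U|Z)\ge dH-1$ on some instance.*

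**Proof.** For large $C$, the following inequalities hold:
$$H\epsilon\le\frac{\theta^2}{64dH},\qquad\theta\le\min\{H^{-2},1/6\},\qquad3\theta dH+Hh_2(3\theta)\le1.\tag{6}$$
In both constructions below, every transition leaves the state unchanged and $\mathcal F$ contains the optimal action-value function. Accuracy therefore means $\mathbb E\,\mathcal E(f)\le\epsilon$. Given an instance of a threshold task, let $t_b$ be the largest number with label 0 in block $b$.

*First construction.* Let $\mathcal S=[dH]\times\mathbb N$. For $t\in\mathbb N^{dH}$, set
$$r_h^t((b,v),0)=\mathbf 1[\lceil b/d\rceil=h,\ v>t_b],\qquad r_h^t(s,a)=1\quad(a\ne0),$$
and let $\mathcal F_h=\{r_h^t+H-h:t\in\mathbb N^{dH}\}$. This class consists of $d$ independent thresholds, so it has pseudo-dimension $d$. Every member has $V_{f_h}\equiv H-h+1$, which implies completeness. From $f\in\mathcal F$ define
$$w(b,v)=f_h((b,v),0)-(H-h),\qquad h=\lceil b/d\rceil.$$

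Take an instance of $\mathsf T(H,d)$. Let $\mu_h$ use action 0 and the state $(b,v)$ given by a uniform number of coordinate $h$. A record is then an encoding of an example, and $\mathrm{err}(w)=\mathcal E(f)$. By (6), Theorem 2 applies, and its bounds pass from $w$ to $f$ by data processing.

The choice $\lambda=H$ is always allowed and gives the first bound in (ii). Since $w^{(h)}$ is a function of $f_h$, summing (3) and using (6) gives (iii).

For (i), note that $\mathbb P(\mathrm{Bin}(H,\theta)>\lambda)\le(H\theta)^{\lambda+1}\le\theta^{(\lambda+1)/2}$. We may therefore take
$$\lambda=\min\Big\{H,\ 1+\Big\lceil\frac{2\log(2n)}{\log(1/\theta)}\Big\rceil\Big\}\le\min\Big\{H,\ \frac{18\log n}{\log(1/\epsilon)}\Big\}.$$
By (6), $3\theta+h_2(3\theta)\le1/2$. Hence (2) is at least
$$\frac{dH}{2\lambda}\ge\frac12\max\Big\{d,\ \frac{dH\log(1/\epsilon)}{18\log n}\Big\},$$
which proves (i).

For (iv), use the same MDPs with an instance of $\mathsf T(1,dH)$. Draw the initial state uniformly from all its tagged numbers and always play action 0. A trajectory encodes one example, and $\mathrm{err}(w)=H\mathcal E(f)$. Apply (2) with $q=\lambda=1$, together with (6).

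*Second construction.* Let $\mathcal S=([2d]\times\mathbb N)\cup\{\varnothing\}$, with all actions identical. Set
$$r_1(b,v)=\mathbf 1[v>t_b],\qquad r_2(b,v)=\mathbf 1[b>d,\ v\le t_b],$$
and let all other rewards, including those at $\varnothing$, vanish. Let $\mathcal F_h$ consist of the optimal step-$h$ action-value functions as $t$ varies. The function $r_1+r_2$ equals 1 on blocks $b>d$. Thus $\mathcal F_1$ contains only the first $d$ thresholds and $\mathcal F_2$ only the last $d$, and all pseudo-dimensions are at most $d$.

Given an instance of $\mathsf T(1,2d)$, let $\mu_1$ be uniform on its tagged numbers, and let the later $\mu_h$ sit at $\varnothing$, always with action 0. Let $w$ be $f_1-V_{f_2}$ clipped to $[0,1]$. Then $\mathrm{err}(w)\le H\mathcal E(f)$. Since $2d\le dH$, (6) allows us to apply (2) with $q=\lambda=1$. This gives the second bound in (ii). □

By the finite Ramsey theorem, these lower bounds also hold on finite state spaces whose size depends only on $n,\epsilon,d,H$.

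### 5.3. The Minimax Information

**Corollary 1.** *There is a universal constant $C$ such that, if $\epsilon\le(dHA)^{-C}$, $n\ge\epsilon^{-C}$ and $1\le\alpha\le\frac18\log n$, then*
$$\frac1{40}\Big(d+dH\frac{\log(1/\epsilon)}{\log n}\Big)\le I^{\rm com}_\alpha(n,\epsilon)\le I^\star_\alpha(n,\epsilon)\le C\Big(d+dH\frac{\log(1/\epsilon)}{\log n}\Big).$$

**Proof.** Here $\Gamma\le\epsilon^{-2}$. Combine Theorems 4(i) and 5(i) with $I_\alpha\ge I_1$. □

**Corollary 2.** *For all $d\ge1$, $H,A\ge2$ and $\alpha\in[1,\infty)$,*
$$\lim_{\epsilon\to0}\lim_{n\to\infty}I^\star_\alpha(n,\epsilon)=2d.$$
*If $\chi=1$, the corresponding limit of $I^{\rm com}_\alpha$ is $d$.*

**Proof.** The inner limits exist because an algorithm may ignore extra records. Apply Theorems 4(ii) and 5(ii). □

For a loss with range of length $5H^2$, the theorem of [4] bounds the expected generalization error by $5H^2\sqrt{2(\ln2)I(W;U|Z)/n}$. In the regime of Corollary 1, the best worst-case value of this bound among $\epsilon$-accurate algorithms is therefore
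$$\Theta\Bigg(H^2\sqrt{\frac dn\Big(1+H\frac{\log(1/\epsilon)}{\log n}\Big)}\Bigg).$$
This statement concerns what the bound can certify. The actual generalization error may be smaller.

## 6. Discussion

In the regime of Corollary 1, the estimate $dH\log(1/\epsilon)$ of [1] can be divided by $\log n$ until it reaches order $d$, and it cannot be improved further. Our proofs do not use that estimate. It relies on covers in the supremum norm, which can be infinite at finite pseudo-dimension, as they are for thresholds on $\mathbb N$.

Theorem 5 also shows what the saving requires. Information must be measured jointly across steps, because the per-step sum used in [1, Theorem 6] can remain near $dH$ at every sample size. The independence of the steps cannot be dropped either, because the same floor holds for the joint CMI with trajectory data.

Three questions remain open. Our algorithm searches exponentially many arrays, and we do not know whether an efficient one attains the trade-off. We have not determined the minimax information for coarse accuracy or for sample sizes near the statistical minimum. Finally, rapidly mixing trajectories may interpolate between the independent case and the floor of $dH$.

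## Appendix A. Related Work

### Appendix A.1. Batch Reinforcement Learning

Chen and Jiang [12] study the role of completeness in batch RL. Duan, Jin and Li [5] analyze the losses and the episodic model used here through Rademacher complexity. The shared selector and the use of structural conditions to bound CMI in this model come from Liu [1]. Futami and Fujisawa [13] develop CMI bounds for sequentially collected data.

### Appendix A.2. Structural Conditions and Information Complexity

The closest upper bounds concern classification. Steinke and Zakynthinou [4] obtain CMI $O(d\log n)$ for VC classes and constant CMI for thresholds. Haghifam et al. [14] obtain $O(k)$ for stable compression schemes of size $k$. They also show that proper learners with empirical error $O(d/n)$ cannot always have CMI bounded in terms of $d$. This is compatible with Theorem 4, which asks for less accuracy relative to $n$. Hanneke and Wang [15] study the evaluated CMI of realizable VC learning. Adding up even an $O(d)$ bound over the steps gives only $O(dH)$.

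Lower bounds on unconditional mutual information for thresholds and their products appear in [8,16,17]. Attias et al. [18] prove trade-offs between CMI and accuracy in stochastic convex optimization.

### Appendix A.3. Sources of the Techniques

Homogenizing a threshold learner by Ramsey's theorem is due to Alon, Livni, Malliaris and Moran [7], and was applied to PAC-Bayes bounds by Livni and Moran [8]. Testing whether an output recurs under resampling is related to global stability [9]. The overlap calculation in Lemma 2 is a second-moment argument of the kind used for spread measures [10]. Theorem 1 is in the spirit of privacy amplification by subsampling [20].

## References

1. Liu, X. Information-theoretic generalization bounds for batch reinforcement learning. *Entropy* **2024**, *26*, 995.
2. Russo, D.; Zou, J. Controlling bias in adaptive data analysis using information theory. In Proceedings of AISTATS, 2016.
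3. Xu, A.; Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. In Proceedings of NeurIPS, 2017.
4. Steinke, T.; Zakynthinou, L. Reasoning about generalization via conditional mutual information. In Proceedings of COLT, 2020.
5. Duan, Y.; Jin, C.; Li, Z. Risk bounds and Rademacher complexity in batch reinforcement learning. In Proceedings of ICML, 2021.
6. van Erven, T.; Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* **2014**, *60*, 3797–3820.
7. Alon, N.; Livni, R.; Malliaris, M.; Moran, S. Private PAC learning implies finite Littlestone dimension. In Proceedings of STOC, 2019.
8. Livni, R.; Moran, S. A limitation of the PAC-Bayes framework. In Proceedings of NeurIPS, 2020.
9. Bun, M.; Livni, R.; Moran, S. An equivalence between private classification and online prediction. In Proceedings of FOCS, 2020.
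10. Mossel, E.; Niles-Weed, J.; Sun, N.; Zadik, I. A second moment proof of the spread lemma. *arXiv* **2022**, arXiv:2209.11347.
11. Shalev-Shwartz, S.; Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*; Cambridge University Press, 2014.
12. Chen, J.; Jiang, N. Information-theoretic considerations in batch reinforcement learning. In Proceedings of ICML, 2019.
13. Futami, F.; Fujisawa, M. Information-theoretic generalization bounds for sequential decision making. *arXiv* **2026**, arXiv:2605.12190.
14. Haghifam, M.; Dziugaite, G.K.; Moran, S.; Roy, D.M. Towards a unified information-theoretic framework for generalization. In Proceedings of NeurIPS, 2021.
15. Hanneke, S.; Wang, J. The optimal information complexity of VC learning. *arXiv* **2026**, arXiv:2610.10600.
16. Bassily, R.; Moran, S.; Nachum, I.; Shafer, J.; Yehudayoff, A. Learners that use little information. In Proceedings of ALT, 2018.
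17. Nachum, I.; Shafer, J.; Yehudayoff, A. A direct sum result for the information complexity of learning. In Proceedings of COLT, 2018.
18. Attias, I.; Dziugaite, G.K.; Haghifam, M.; Livni, R.; Roy, D.M. Information complexity of stochastic convex optimization: Applications to generalization and memorization. *arXiv* **2024**, arXiv:2402.09327.
19. Hellström, F.; Durisi, G. Generalization bounds via information density and conditional information density. *IEEE J. Sel. Areas Inf. Theory* **2020**, *1*, 824–839.
20. Kasiviswanathan, S.P.; Lee, H.K.; Nissim, K.; Raskhodnikova, S.; Smith, A. What can we learn privately? *SIAM J. Comput.* **2011**, *40*, 793–826.
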